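# Selective Correlations of Low Body Order and their Completeness: Applications to Crystals and Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models of materials describe a structure by counting its clusters of at most $k$ atoms up to rigid motion. A basic question is how large the *body order* $k$ must be. We prove that an order depending only on the dimension $d$ determines **every periodic crystal**, whatever the size and shape of its unit cell. We then consider the stronger requirement that a *linear* model fit arbitrary targets on $K$ non-congruent structures. For crystals with decimal fractional coordinates, and for point clouds with rational coordinates, order $\mathcal O(d^2\log 2d+d\log K)$ suffices, independently of the number of atoms. Order $\max(d+1,\lfloor\log_2K\rfloor)$ is necessary when $d,K\ge2$, so the answer in each fixed dimension is $\Theta(\log K)$. No genericity is assumed. The proofs adapt the selection principle behind the selective $G$-Bispectrum to signals with singular Fourier coefficients.

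## 1 Introduction

The energy of a material does not change when the material is moved or its identical atoms are renumbered. Learning methods respect this by working with invariant descriptors. Any information that a descriptor discards is lost to every model built on it.

**Body-ordered descriptors.** The atomic power spectrum and bispectrum [3], moment tensor potentials [20] and the atomic cluster expansion [7] all discretize histograms of small clusters. They are complete when clusters may contain all the atoms [8, 20], and incomplete at low order [18]. Domina and Ceriotti [6] exhibit environments that agree on all clusters of seven neighbors, and ask how far incompleteness persists.

**Limitations of the known guarantees.** Nigam et al. [15] point out that no proof of completeness at a finite order is available. They obtain completeness by applying a nonlinearity to tagged atoms before pooling, which leaves this family of descriptors. Combinatorial arguments give an order logarithmic in the number of atoms [1], and a constant for finite planar sets [17].

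For crystals, distance-based invariants are generically complete [22], and a bounded order suffices up to *translation* [4, 10, 16]. Rotations are an additional obstacle. A cluster can reappear in arbitrarily many orientations that are not symmetries of the crystal, and the descriptor adds all their contributions together.

**The selective $G$-Bispectrum.** Mataigne et al. [13] show that a few bispectral coefficients already determine a signal on many finite groups. One selects frequencies that generate all the others and reaches the rest through tensor products. This requires invertible Fourier coefficients, which symmetric or nearly symmetric structures need not have. We keep the idea of selecting generators and replace invertibility by a lower bound on rank.

**Contributions.**

- We prove that a fixed body order is complete for all periodic crystals in $\mathbb R^d$, with arbitrary real coordinates and any number of species (Theorem 4.3).
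- We show that linear models on $K$ crystals or clouds stored with finite precision need an order that is only logarithmic in $K$ and polynomial in $d$ (Theorems 4.4 and 4.5). Pairwise completeness alone would give an order linear in $K$.
- We prove that the logarithm is necessary (Proposition 4.6).
- For binary signals on any finite group, we bound the order by $\mathcal O(\log(2K/\delta))$, where $\delta$ is the relative Fourier rank (Corollary 3.3).

## 2 Background: Cluster Correlations and Completeness

**Structures.** An *atom* is a pair $(x,z)$ of a site $x\in\mathbb R^d$ and a species $z$. A *cloud* is a finite nonempty set of atoms. A *crystal* is a nonempty finite union of orbits of atoms under a full-rank lattice $\Lambda$.

Let $G$ be either $\mathrm E(d)$ or $\mathrm{SE}(d)$. Two sets of atoms are *congruent* if an element of $G$ maps one onto the other. The stabilizer of $X$ in $G$ is $\mathrm{Sym}(X)$.

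**Definition 2.1.** A *pattern* is a finite set of atoms. For a nonempty pattern $P$, let $T(X)_P$ be the number of subsets of $X$ congruent to $P$, counted per unit volume if $X$ is a crystal. Put $T(X)_\emptyset=1$. The *correlation of body order $k$* is
$$T_k(X)=\big(T(X)_P\big)_{|P|\le k}.$$

**Completeness and independence.** Order $k$ is *complete* on a class of structures if $T_k(X)=T_k(X')$ implies that $X$ and $X'$ are congruent. We call $X_1,\dots,X_K$ *independent at order $k$* if the vectors $T_k(X_r)$ are linearly independent. Independence of every non-congruent pair implies completeness.

**Application: linear potentials.** A $k$-body potential has the form $\sum_Pu(P)T(X)_P$. The sum runs over congruence classes with $|P|\le k$, and $u$ vanishes beyond some diameter. Independence says exactly that these potentials fit every assignment of targets to $X_1,\dots,X_K$.

Atom-centered descriptors are covered by giving the central atom its own species. The vector $T_k$ of the marked cloud is a linear function of the atom-centered correlations with at most $k$ neighbors. Our upper bounds for clouds therefore apply to those correlations too.

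## 3 Method: Selecting One View of a Structure

**Frames and views.** Let $X_1,\dots,X_K$ be pairwise non-congruent, and either all clouds or all crystals. A *frame* is a pattern $b\subseteq X_1$ whose sites affinely span $\mathbb R^d$. A *view* is a congruent copy of some $X_r$ that contains $b$.

The set $\Omega$ of views is finite and nonempty. Let $V_j\subseteq\mathbb R^\Omega$ be the span of the functions $\omega\mapsto\mathbf 1[P\subseteq\omega]$ with $|P|\le j$. Then $V_iV_j\subseteq V_{i+j}$.

**Proposition 3.1.** Suppose that all $c_r\ne0$ and that $\sum_rc_rT(X_r)_P=0$ whenever $P\supseteq b$ and $|P|\le k$. Then there is a nowhere-zero function $c$ on $\Omega$, constant on congruence classes, that is orthogonal to $V_{k-|b|}$.

*Proof.* Let $\nu_r>0$ be the number of elements of $\mathrm{Sym}(X_r)$, counted per unit volume for crystals. For $P\supseteq b$, count the $g\in G$ with $gP\subseteq X_r$. Grouping them first by $gP$ and then by $g^{-1}X_r$ gives
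$$|\mathrm{Sym}(P)|\,T(X_r)_P=\nu_r\,\#\{\omega\in\Omega:\ \omega\cong X_r,\ P\subseteq\omega\}.$$
Set $c(\omega)=c_r\nu_r$ for $\omega\cong X_r$. Adding $b$ to a pattern does not change its indicator on $\Omega$, so the claim follows. ∎

To prove independence, it is thus enough to select one view by a polynomial of low degree. The next theorem shows that a dimension count suffices.

**Theorem 3.2 (Selection).** Let $\Omega$ be a finite nonempty set and $\kappa\ge1$. Let $V\subseteq\mathbb R^\Omega$ be spanned by rational vectors, with $\dim V\ge|\Omega|/\kappa$. Let $\mathcal B$ be a family of $\{0,1\}$-valued functions that separates the points of $\Omega$. Put
$$J=\lceil2\log_2\kappa\rceil+6,\qquad L=\lfloor\log_2(2\kappa)\rfloor.\tag{1}$$
Then no nowhere-zero $c\in\mathbb R^\Omega$ is orthogonal to all products of $J$ elements of $V$ and at most $L$ elements of $\mathcal B$.

The bound does not involve $|\Omega|$. Algorithm 1 summarizes the construction, and Appendix A gives the proof.

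> **Algorithm 1: Selection of one view**
>
> 1. Rescale $V$ according to the powers of $2$ in $c$, and reduce it to a binary code of the same dimension.
> 2. Select views whose evaluation vectors form a basis.
> 3. Impose $J-2$ random parity checks, biased so that the selected views survive more often than their combinations.
> 4. Use two more linear forms to retain a single basis vector.
> 5. Separate the views sharing that vector by at most $L$ tests from $\mathcal B$.

**Signals on finite groups.** Let $H$ be a finite group and $\Theta:H\to\{0,1\}^m$ a nonzero signal. Its correlations of order $j$ are the sums $\sum_{h}\prod_{i\le j}\Theta_{z_i}(hg_i)$. Define
$$\delta(\Theta)=\frac{\dim\operatorname{span}(H\Theta)}{|H\Theta|}=\frac1{|H\Theta|}\sum_\rho\dim\rho\cdot\operatorname{rank}\mathcal F(\Theta)_\rho,$$
where the Fourier matrices of the channels are stacked. The invertibility assumption of [12, 13] implies $\delta=1$.

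**Corollary 3.3.** Any $K$ such signals in distinct orbits, each with $\delta(\Theta)\ge\delta$, have linearly independent correlations up to order $3\log_2(K/\delta)+8$.

*Proof.* Given a dependence, let $\Omega$ be the union of the orbits with nonzero coefficient. Let $\mathcal B$ consist of the coordinate functions, and let $V$ be their span. Restricting to the largest orbit gives $\dim V\ge\delta|\Omega|/K$. Apply Theorem 3.2 with $\kappa=K/\delta$. ∎

## 4 Theory: Completeness at Low Body Order

**Known Theorems.** The closest earlier results concern commutative groups and the plane.

**Theorem 4.1** [10]. A rational-valued signal on a finite cyclic group is determined up to translation by its correlations up to order $6$.

For other finite commutative groups, the order is bounded in terms of the rank [4, 16].

**Theorem 4.2** [17]. A finite subset of the plane is determined up to rigid motion by the multiset of its subsets of at most $18$ points, each given up to rigid motion.

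**New Theorems.** Appendix B defines an explicit integer $M(d,F)$ for every finitely generated field $F\subset\mathbb R$. Let $D(F)$ be the degree of the largest subfield of $F$ that is an abelian extension of $\mathbb Q$. Then
$$\log M(d,F)=\mathcal O\big(d\log(2dD(F))\big),\qquad M(3,\mathbb Q)=96.\tag{2}$$
Write $M_d=M(d,\mathbb Q)$. Our first result has no hypothesis on the crystals.

**Theorem 4.3 (All crystals).** Any $K$ pairwise non-congruent crystals in $\mathbb R^d$ are independent at order
$$2d+1+(5d+7)M_dK.$$
In particular, an order depending only on $d$ is complete for all crystals.

We next make the order logarithmic in $K$ and polynomial in $d$. The differences of the sites of a crystal $X$ generate a subgroup of $\mathbb R^d/\Lambda$. Let $w(X)$ be the number of primes dividing the order of its torsion subgroup. If the fractional coordinates are terminating decimals or floating-point numbers, then $w(X)\le2$, for any precision and any real cell.

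**Theorem 4.4 (Logarithmic order for crystals).** Let $X_1,\dots,X_K$ be pairwise non-congruent crystals with $w(X_r)\le w$. Define $J$ and $L$ by (1) with $\kappa=KM_d$. The crystals are independent at order
$$2d+1+\big(2d+1+3d(w+1)\big)J+L=\mathcal O\big((w+1)(d^2\log2d+d\log K)\big).$$

Both theorems are proved in Appendix E. For a cloud $X$, let $F(X)$ be the field generated by its squared distances.

**Theorem 4.5 (Point clouds).** Let $X_1,\dots,X_K$ be pairwise non-congruent clouds with $D(F(X_r))\le D$. Define $J$ and $L$ by (1) with $\kappa=K\max_rM(d,F(X_r))$. The clouds are independent at order
$$(d+1)(J+1)+L=\mathcal O\big(d^2\log(2dD)+d\log K\big).$$

See Appendix D for the proof. Rational coordinates give $D=1$. For such clouds in $\mathbb R^3$, the order is at most $9\log_2K+93$, and it equals $100$ when $K=2$. Since $T_2$ determines $F(X)$, order $100$ distinguishes a rational cloud from every non-congruent cloud, rational or not.

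Growth in both $K$ and $d$ is unavoidable.

**Proposition 4.6.** The following hold for clouds with integer coordinates and for crystals with decimal fractional coordinates.

1. For $m\ge1$, some $2^m$ pairwise non-congruent structures are dependent at order $m-1$.
2. For $d\ge2$, some non-congruent pair has the same $T_d$.

The constructions, in Appendix F, are versions of the standard parity example.

## 5 Consequences for learning

The table compares the guarantees, with $n$ the number of atoms.

| Structures | Symmetry | Property | Body order |
|---|---|---|---|
| Clouds, fixed $d$ [1] | rigid motions | complete | $\mathcal O(\log n)$ |
| Planar sets [17] | rigid motions | complete | $18$ |
| Periodic grids [4, 16] | translations | complete | $\mathcal O(d)$ |
| All crystals (Theorem 4.3) | rigid motions | complete | $2^{\mathcal O(d\log 2d)}$ |
| Decimal crystals, rational clouds (Theorems 4.4, 4.5) | rigid motions | $K$ independent | $\mathcal O(d^2\log2d+d\log K)$ |

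**Fitting a training set.** In three dimensions, linear potentials of order $\mathcal O(\log 2K)$ interpolate arbitrary energies on any $K$ non-congruent structures from the last row. By choosing an invertible minor, one can retain only $K$ cluster counts. Proposition 4.6 shows that this order is optimal up to a constant factor.

**Identifying ensembles.** Suppose that two ensembles of at most $K$ structures each have the same averaged correlation. Their difference is a dependence among at most $2K$ structures. For the last row of the table, order $\mathcal O(d^2\log2d+d\log K)$ therefore identifies all components and their weights.

## 6 Conclusion and Future works

Cluster counts of one fixed order determine every periodic crystal. For structures stored with finite precision, linear models need an order that is polynomial in the dimension and logarithmic in the number of structures.

We do not remove the factor $w+1$ from Theorem 4.4, or the dependence on $D$ from Theorem 4.5. The numerical constants are large: for pairs of arbitrary crystals in $\mathbb R^3$, Theorem 4.3 gives order $4231$. Our statements concern exact correlations. They give no stability estimate, and the required cutoff radius and resolution depend on the structures. Some dependence of this kind is necessary [6].

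## Appendix A: Proof of the selection theorem

Step 2 is a biased form of random hashing [21], and Step 3 is the usual halving argument (see [23]).

Suppose that $c$ is orthogonal to all the stated products. These conditions form a rational linear system, in which rational solutions are dense. We may therefore take $c$ rational and still nowhere zero.

**Step 1: reduction modulo 2.** Write $c(\omega)=2^{a(\omega)}u(\omega)$, where $u(\omega)$ is a ratio of odd integers. Put $\pi=2^{1/J}$ and $R=\mathbb Z_{(2)}[\pi]$. This is a discrete valuation ring with uniformizer $\pi$ and residue field $\mathbb F_2$.

Let $V'$ be the $\mathbb Q(\pi)$-span of the rational vectors of $V$, and set
$$U=\{\omega\mapsto\pi^{a(\omega)}\varphi(\omega):\ \varphi\in V'\}\cap R^\Omega.$$
The module $U$ is saturated in $R^\Omega$, so it is a direct summand. Its reduction $W\subseteq\mathbb F_2^\Omega$ has dimension $n=\dim V$.

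Let $\beta$ be a product of at most $L$ functions, each in $\mathcal B$ or in $1-\mathcal B$. We have $u\prod_{i=1}^J(\pi^a\varphi_i)=c\prod_{i=1}^J\varphi_i$. Reducing the orthogonality relations gives
$$\sum_{\omega\in\Omega}w_1(\omega)\cdots w_j(\omega)\,\beta(\omega)=0\quad\text{in }\mathbb F_2,\qquad w_i\in W,\tag{3}$$
for $j=J$. Because $w_1^2=w_1$, equation (3) also holds for $1\le j\le J$.

**Step 2: selecting a basis vector.** A reduced echelon basis of $W$ defines a map $z:\Omega\to\mathbb F_2^n$ whose image contains every unit vector $e_i$. Let
$$I_0=\{i:\ |z^{-1}(e_i)|\le2\kappa\}.$$
Since $|\Omega|\le\kappa n$, we have $|I_0|>n/2$.

Put $q=1/(4\kappa)$ and $s=J-2$, so that $2^{-s}\le q^2$. Choose a random linear map $\lambda:\mathbb F_2^n\to\mathbb F_2^s$ as follows. Independently for each $i$, set $\lambda(e_i)=0$ with probability $q$, and otherwise draw $\lambda(e_i)$ uniformly. A vector of Hamming weight at least two lies in $\ker\lambda$ with probability at most $q^2+2^{-s}\le2q^2$. Define
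$$I=\{i\in I_0:\lambda(e_i)=0\},\qquad N=\{\omega:\ \mathrm{wt}\,z(\omega)\ge2,\ \lambda z(\omega)=0\}.$$
Then
$$\mathbb E|I|>qn/2=2q^2\kappa n\ge\mathbb E|N|.$$

Fix $\lambda$ with $|I|>|N|$. There is a nonzero $\xi\in\mathbb F_2^n$, supported on $I$, that is orthogonal to $z(N)$. Choose $i$ with $\xi_i=1$, and consider
$$z_i\,\langle\xi,z\rangle\prod_{j=1}^s\big(1+\lambda_j(z)\big).\tag{4}$$
The last product vanishes outside $\ker\lambda$. The second factor vanishes on $N$. The first vanishes at $0$ and at the other unit vectors. Hence (4) is the indicator of $z^{-1}(e_i)$. It is a sum of products of between $2$ and $J$ elements of $W$.

**Step 3: selecting a point.** The set $z^{-1}(e_i)$ has between $1$ and $2\kappa$ elements. While it has more than one, split it with a function from $\mathcal B$ and keep the smaller nonempty part. After at most $L$ steps, one point remains. Multiplying (4) by these tests gives a function whose sum is $1$, contrary to (3). ∎

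## Appendix B: The rank of a finitely supported signal

We compare reductions modulo many primes, as in the Minkowski–Schur bounds for finite matrix groups [19].

Let $F\subset\mathbb R$ be finitely generated. For a prime $\ell$, put $D_\ell=[F\cap\mathbb Q(\mu_{\ell^\infty}):\mathbb Q]$. These subfields are linearly disjoint, so $\prod_\ell D_\ell\le D(F)$. Let $\gamma_\ell$ be a topological generator of $\mathbb Z_\ell^\times$ for odd $\ell$, and let $\gamma_2=3$. Define
$$M(d,F)=\prod_\ell\prod_{i=1}^d\ell^{\,v_\ell(\gamma_\ell^{\,iD_\ell}-1)}.$$

**Proof of (2).** For odd $\ell$, the valuation $v_\ell(\gamma_\ell^j-1)$ equals $1+v_\ell(j)$ if $\ell-1$ divides $j$, and is zero otherwise. For $\ell=2$, it equals $1$ for odd $j$ and $2+v_2(j)$ for even $j$. This gives $M(3,\mathbb Q)=2^5\cdot3$. In general,
$$\log M\le d\log2+\log d!+d\log D(F)+\sum_\ell n_\ell\log\ell,$$
where
$$n_\ell=\#\{1\le i\le d:(\ell-1)\mid iD_\ell\}\le d\min\Big(1,\frac{D_\ell}{\ell-1}\Big).$$
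Among primes with $D_\ell=1$, only those at most $d+1$ contribute. Their total is $\mathcal O(d\log2d)$ by Mertens' estimate. If $D_\ell\ge2$, then $n_\ell\log\ell\le d\log(D_\ell+1)\le2d\log D_\ell$. Summing proves (2). ∎

We use the following case of the Atiyah conjecture.

**Theorem B.1** (Farkas–Linnell [9]). Let $p$ be an odd prime, and let $N$ be a subgroup of the kernel of $\mathrm{GL}_m(\mathbb Z_p)\to\mathrm{GL}_m(\mathbb F_p)$. Every matrix over $\mathbb Z[N]$ has integer von Neumann rank.

Here a square matrix acts on $\ell^2(N)^t$. If $\Pi$ projects onto the closure of its image, its von Neumann rank is the sum of the $t$ diagonal entries of $\Pi$ at the identity of $N$.

**Lemma B.2.** Let $\Gamma\le\mathrm{Aff}_d(F)$ be finitely generated, and let $f:\Gamma\to\mathbb Z$ be nonzero and finitely supported. For every finite $B\subseteq\Gamma$,
$$\operatorname{rank}\big(f(hg)\big)_{h\in B,\,g\in\Gamma}\ \ge\ |B|/M(d,F).$$

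*Proof.* Let $\Pi$ project $\ell^2(\Gamma)$ onto the closed span of the functions $h\mapsto f(hg)$. It commutes with right translations, so its diagonal entries have a common value $\delta>0$. The rank in question is at least the rank of the $B\times B$ submatrix of $\Pi$. That submatrix has eigenvalues in $[0,1]$ and trace $\delta|B|$. It suffices to show that $\delta M(d,F)$ is an integer.

View $\Gamma$ as a subgroup of $\mathrm{GL}_{d+1}(A)$, where $A$ is a finitely generated ring with fraction field $F$. Suppose that $A$ embeds in $\mathbb Z_p$ with $p$ odd, and let $N\le\Gamma$ be the kernel of reduction modulo $p$. On the cosets of $N$, left convolution by $f$ is a matrix over $\mathbb Z[N]$ of von Neumann rank $\delta[\Gamma:N]$. By Theorem B.1,
$$\delta\,|\mathrm{Aff}_d(\mathbb F_p)|=\delta\,p^{d(d+1)/2}\prod_{i=1}^d(p^i-1)\in\mathbb Z.\tag{5}$$

Let $F_0$ be the algebraic closure of $\mathbb Q$ in $F$, which is a number field. The ring $A$ embeds in $\mathbb Z_p$ for every sufficiently large $p$ lying below a degree-one prime of $F_0$. For $F=\mathbb Q$ this is immediate. In general it is the standard embedding argument (compare [5]). After localization, $\operatorname{Spec}A$ is smooth with geometrically irreducible fibers over a localization of $\mathcal O_{F_0}$. The Lang–Weil estimate supplies an $\mathbb F_p$-point, and Hensel's lemma supplies an open set of lifts. A lift outside countably many hypersurfaces defines an embedding.

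Fix a prime $\ell$. The $\ell$-adic cyclotomic character of $F_0$ has image of index $D_\ell$ in $\mathbb Z_\ell^\times$, so the image contains $\gamma_\ell^{D_\ell}$. By Chebotarev's theorem, we can choose $p\ne\ell$ as above and arbitrarily close to $\gamma_\ell^{D_\ell}$ in $\mathbb Z_\ell$. Then (5) shows that $\delta$ is rational and that $v_\ell(\delta)\ge-v_\ell(M(d,F))$. This holds for every $\ell$. ∎

## Appendix C: Frequency selection for translations

For a crystal $Y$ and a nonempty pattern $P$, let $\tau_P(Y)$ be the number of $t\in\mathbb R^d$ per unit volume with $P+t\subseteq Y$.

Part (i) below is a version of the known commutative results [4, 10, 16]. We prove it by selecting generating frequencies as in [13]. Galois conjugation, used as in [10], replaces the nonvanishing assumption.

**Lemma C.1.**

(i) If two crystals have a common lattice of periods and the same $\tau_P$ for all $1\le|P|\le3d+6$, they are translates of each other.

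(ii) On the translates of a crystal $Y$ that have a site at the origin, every function is a linear combination of indicators of patterns with at most $3d(w(Y)+1)$ atoms.

*Proof.* **Reduction to a finite group.** Translate the crystals so that each has a site at the origin. Let $S\subset\mathbb R^d/\Lambda$ be their finite set of sites. It generates a group $H_0\times\mathbb Z^t$, where $H_0$ is finite and has at most $d$ generators.

Choose a generic integer linear form on $\mathbb Z^t$ and reduce it modulo a large prime $p\nmid|H_0|$. This gives a homomorphism to $H=H_0\times\mathbb Z/p$ that is injective on $S-S$. Each Sylow subgroup of $H$ has at most $d$ generators.

Push the species indicators forward to a vector-valued signal $\Theta$ on $H$. Its correlations are sums of the original ones, up to the common cell volume. By injectivity on $S-S$, any translation between two such signals lifts to a translation between the crystals. Distinct translates in (ii) also remain distinct, and each value of their pushforward is a fixed sum of single-atom indicators. It is enough to prove both claims on $H$.

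**Generating frequencies.** Write the dual group additively. Let $\Sigma$ be the support of $\widehat\Theta$, and put $\Sigma^*=\bigcup_{\chi\in\Sigma}\langle\chi\rangle$.

Since $\Theta$ is rational, $\Sigma$ contains every generator of $\langle\chi\rangle$ whenever it contains $\chi$. By the Chinese remainder theorem, each element of a finite cyclic group is a sum of two or three generators. Hence each element of $\Sigma^*$ is a sum of at most three elements of $\Sigma$.

Let $C=\langle\Sigma\rangle$. Each Sylow subgroup $C_\ell$ is generated by $C_\ell\cap\Sigma^*$. By Burnside's basis theorem, we can select at most $d$ generators $\chi_{\ell,j}$ from this set. Their multiples also lie in $\Sigma^*$.

**Proof of (ii).** Every element of $C$ is a sum of at most $3d(w(Y)+1)$ elements of $\Sigma$. On the orbit of $\Theta$, each character in $\Sigma$ is a linear function of the signal. Polynomials of the stated degree therefore contain all characters in $C$. These span all functions on the orbit, which is $H/C^\perp$.

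**Proof of (i).** Let $\Theta'$ be the second signal. Equality at order two gives $\widehat{\Theta'}(\chi)=\theta(\chi)\widehat\Theta(\chi)$, with the same support and with $|\theta|=1$. Equality up to order $3(d+2)$ gives
$$\prod_j\theta(\chi_j)=1\quad\text{whenever}\quad\sum_j\chi_j=0,\tag{6}$$
for sequences in $\Sigma$ of length at most $3(d+2)$.

Extend $\theta$ to $\Sigma^*$ by multiplying along a representation with at most three terms. Relations of length at most six show that this is well defined. Then (6) holds for sequences in $\Sigma^*$ of length at most $d+2$. In particular, $\theta$ is a character on every cyclic subgroup contained in $\Sigma^*$.

Define
$$\phi_\ell\Big(\sum_ja_j\chi_{\ell,j}\Big)=\prod_j\theta(a_j\chi_{\ell,j}).$$
Relations of length at most $d$ show that $\phi_\ell$ is a well-defined character of $C_\ell$. Relations of length at most $d+1$ show that it agrees with $\theta$ on $C_\ell\cap\Sigma^*$.

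The product of the $\phi_\ell$ agrees with $\theta$ on $\Sigma$, because each $\chi$ is the sum of its primary parts inside $\langle\chi\rangle$. This character of $C$ extends to the whole dual group, where it is evaluation at an element of $H$. Thus $\Theta'$ is a translate of $\Theta$. ∎

## Appendix D: Point clouds

*Proof of Theorem 4.5.* Suppose that there is a dependence, and discard the clouds with zero coefficient. Let $e$ be the largest affine dimension of those that remain. Clouds of smaller dimension contribute nothing to patterns of dimension $e$, so discard them as well.

If $e<d$, move the remaining clouds into $\mathbb R^e$ and use $G=\mathrm E(e)$. Congruence is unchanged, because every isometry of $\mathbb R^e$ extends to an element of $\mathrm{SE}(d)$. Our bound is monotone in the dimension, so we may assume $e=d$. (For $e=0$, take $M=1$.)

Choose a frame $b$ of $d+1$ atoms, and apply Proposition 3.1. Some cloud $X_r$ accounts for at least $|\Omega|/K$ views. Replace it by one of these views, and put
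$$A=\{h\in G:\ hb\subseteq X_r\}.$$
In the affine coordinates defined by $b$, every site of $X_r$ has coordinates in $F(X_r)$. This follows from Cramer's rule applied to the Gram matrix of the frame. Hence $\Gamma=\langle A\rangle\le\mathrm{Aff}_d(F(X_r))$.

Choose $B\subseteq A$ so that $h\mapsto h^{-1}X_r$ lists each view of $X_r$ once. For $g\in\Gamma$,
$$\mathbf 1[gb\subseteq h^{-1}X_r]=\mathbf 1_A(hg).$$
Lemma B.2 therefore gives $\dim V_{d+1}\ge|\Omega|/\kappa$.

Apply Theorem 3.2 to $V=V_{d+1}$, with $\mathcal B$ the single-atom indicators. It shows that $c$ is not orthogonal to $V_{(d+1)J+L}$, contradicting Proposition 3.1. ∎

## Appendix E: Crystals

Suppose that there is a dependence at the stated order, and discard the crystals with zero coefficient.

### E.1 A frame that forces rational rotations

Translate $X_1$ so that it has an atom $(0,z)$, and let $v_1,\dots,v_d$ be a basis of its lattice. Let $\Delta_r\subset\mathbb R^d/\Lambda_r$ be the finite set of differences of sites of $X_r$.

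Choose an integer $m\ge2$ such that $mu\notin\Delta_r$ for every $r$ and every $u\in\Delta_r$ of infinite order. Only finitely many integers are excluded. Take the frame
$$b=\{0,\ v_1,\dots,v_d,\ mv_1,\dots,mv_d\}\times\{z\}.$$
In any view, both $v_i$ and $mv_i$ are differences of sites. Thus $v_i$ has finite order modulo the lattice of that view. Every view consequently has a lattice with rational span
$$Q=\mathbb Qv_1+\dots+\mathbb Qv_d.$$
In particular, all views share a lattice of periods.

Proposition 3.1 gives a nowhere-zero $c$ orthogonal to $V_{k-2d-1}$. We also have $\tau_P\in V_{|P|}$. Indeed, on $\Omega$ it is the limit of normalized sums of the indicators of $P+t$ over large balls, and $V_{|P|}$ is finite-dimensional.

### E.2 Splitting the orientations

Let $\mathcal Y$ be the set of translation classes of views. Let $U\subseteq V_{2d+1}$ be spanned by the functions $\tau_{gb}$, where $g\in G$ fixes the origin. Each class in $\mathcal Y$ defines an evaluation functional on $U$, which is nonzero because $\tau_b>0$.

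**Lemma E.1.** The set $\mathcal Y$ splits into at most $KM_d$ parts, each with linearly independent evaluation functionals.

*Proof.* Fix a view $Y$ of $X_r$. For $h\in G$ fixing the origin, put
$$f(h)=\operatorname{covol}(\Lambda_r)\,\tau_b(h^{-1}Y).$$
This function is integer-valued, nonzero and finitely supported. If $f(h)>0$, then a translate of $h^{-1}Y$ is a view, so $hQ=Q$. In the basis $(v_i)$, the support of $f$ therefore generates a subgroup $\Gamma$ of $\mathrm{GL}_d(\mathbb Q)$.

Every class coming from $X_r$ has a representative $h^{-1}Y$ with $f(h)>0$. Moreover,
$$\operatorname{covol}(\Lambda_r)\,\tau_{gb}(h^{-1}Y)=f(hg).$$
By Lemma B.2, every set $B$ of these classes has rank at least $|B|/M_d$.

The Rado–Horn theorem [11] states that a finite family of vectors splits into $M$ independent families if every subfamily $B$ has rank at least $|B|/M$. Apply it for each $r$. ∎

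### E.3 Proof of Theorem 4.3

We eliminate one independent part at a time, as in the proof of Segre's regularity bound [14].

Fix $Y_0\in\mathcal Y$, and let $I$ be one of the parts with $Y_0$ removed. We construct a translation-invariant element of $V_{5d+7}$ that vanishes on $I$ but not at $Y_0$.

If the functional of $Y_0$ is outside the span of $I$, an element of $U$ does this. Otherwise, choose $Y_1\in I$ with a nonzero coefficient in its unique expansion. Some $\varphi\in U$ then vanishes on $I\setminus\{Y_1\}$ but not at $Y_0$. By Lemma C.1(i), there is a pattern $P$ with $|P|\le3d+6$ and $\tau_P(Y_0)\ne\tau_P(Y_1)$. The function
$$\varphi\cdot\big(\tau_P-\tau_P(Y_1)\big)$$
has the required properties.

Multiply these functions over all parts. The product lies in $V_{(5d+7)KM_d}$. It is a nonzero constant on the views in $Y_0$ and vanishes on all others. Since $c$ is also a nonzero constant on those views, the product is not orthogonal to $c$. This is a contradiction. ∎

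### E.4 Proof of Theorem 4.4

One part $I$ of Lemma E.1 accounts for at least $|\Omega|/(KM_d)$ views. Let $\omega$ be one of them.

An element of $U$ equals one on the class of $\omega$ and zero on the other classes in $I$. By Lemma C.1(ii), an element of $V_{3d(w+1)}$ equals one at $\omega$ and zero on the other views in its class. Their product isolates $\omega$ among all views belonging to $I$. Therefore
$$\dim V_j\ge\frac{|\Omega|}{KM_d},\qquad j=2d+1+3d(w+1).$$
Apply Theorem 3.2 to $V_j$ and the single-atom indicators. It shows that $c$ is not orthogonal to $V_{jJ+L}$, a contradiction. ∎

## Appendix F: Lower bounds

*Proof of Proposition 4.6.* For the first claim, take atoms $a_0,\dots,a_m$ of distinct species at distinct integer sites. For $S\subseteq\{1,\dots,m\}$, put $X_S=\{a_0\}\cup\{a_i:i\in S\}$. A subset with fewer than $m$ atoms omits some $a_i$ with $i\ge1$. Its contributions to $\sum_S(-1)^{|S|}T_{m-1}(X_S)$ therefore cancel.

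For the second claim, place an atom of species $i$ at $3e_i$ for $i=1,\dots,d$. Obtain $X^\pm$ by adding atoms of species $0$ at the points of $\{-1,1\}^d$ whose coordinates have product $\pm1$. A congruence between the two clouds must fix every $3e_i$ and the centroid $0$ of species $0$. It would be the identity, so they are not congruent.

Patterns without species $0$ have equal counts. Any other pattern of at most $d$ atoms omits a species $i\ge1$, and reflection in coordinate $i$ matches its occurrences. Such a pattern lies in a hyperplane, so the argument covers both choices of $G$.

For crystals, repeat each construction along $10^j\mathbb Z^d$ with $j$ large. Both cancellations persist. A congruence must map the widely separated copies onto one another, so the crystals remain non-congruent. ∎
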